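# Incoherent Grassmannian Codebooks Need Exponential-Size Linear and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector quantization of stochastic gradients becomes affordable when a large codebook is assembled from low-dimensional Grassmannian line packings. The assembled codebook, however, is a poor packing. We show that this loss is unavoidable for every hierarchical construction, and for every codebook that can be searched by a compact linear or semidefinite program. Suppose that a convex set of Gaussian width $w$ has a semidefinite formulation of size $m$ and contains $N$ unit vectors of coherence at most $\mu$. We prove that $\ln N=O(\mu\ell^2w^2+\ell\ln 2m)$, where $\ell=\ln(e/\mu)$. Consequently, any $N$ lines whose coherence is below an absolute constant require programs of size $N^{\Omega(1)}$, whatever their structure. This includes all optimal line packings below a fixed number of bits per coefficient. The bound extends to constant-factor relaxations and, for evenly spread codebooks, to every rate. Splitting the gradient into equal blocks attains the inequality up to a factor $O(\ell^2)$.

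## I. Introduction

Federated edge learning requires devices to upload high-dimensional gradients with very few bits per coefficient. Vector quantization (VQ) uses these bits well, but a codebook of $B$ bits has $2^B$ codewords. It is useful only if it has enough structure to avoid exhaustive search. This paper studies how much of the geometry of a good codebook is compatible with such structure.

### A. Hierarchical Gradient Quantization

Early gradient compressors treat the coefficients separately [1], [2]. Du, Yang and Huang [3] instead quantize the direction of the gradient. They use codebooks designed by Grassmannian line packing, a criterion from limited-feedback beamforming [4]. To keep the search feasible, they pack lines only within each of $M$ short blocks and join the blocks by a *hinge vector* of block norms.

With the constant hinge vector recommended in [3], two codewords that differ in one block have correlation at least $1-2/M$. The packing property is thus lost in the full dimension. One may hope to restore it through a richer hinge codebook, more levels, overlapping blocks, or a trellis that couples the blocks. Hardness results for general codebooks do not exclude this, because the designer chooses the codebook.

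### B. Complexity of Codeword Search

All the constructions just listed give small linear programs (LPs) whose feasible sets project onto the convex hull of the codebook [5]. Such *extended formulations* [6] can be very powerful. For example, they approximate the Euclidean ball with polynomially many inequalities [7]. Semidefinite programs (SDPs) include them as a special case. The same convex hull appears in unbiased gradient quantization, where a scaled gradient is written as an average of codewords [8].

Good distance is known to be incompatible with small trellises [9] and with certain decomposable families of binary linear codes [10]. For unrestricted LPs and SDPs, large lower bounds have been obtained by counting arguments [11], [12] and for specific combinatorial polytopes [13], [14]. The closest work known to us is the recent preprint [15]. It uses bounded independence to prove exponential bounds for particular families, among them matroid polytopes built from codes. We know of no earlier exponential bound that assumes only a bound on the pairwise angles of an arbitrary real codebook.

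Our proof uses several existing ideas. Replacing the factors of an SDP by low-degree sums of squares is the strategy of [14]. Our signed weights are a form of pseudo-calibration [16], and their second moment is computed as in the low-degree method [17]. Lemma 2 uses a dimension-doubling induction like that of [18]. Its smoothing estimate may overlap with the tools of [15], over which no priority is claimed.

### C. Contributions and Organization

- **Packing bound for convex formulations.** Sudakov's inequality allows $e^{O(w^2)}$ nearly orthogonal unit vectors in a set of Gaussian width $w$. For a set with a small SDP, we lower the exponent by the factor $\mu$, up to logarithms (Theorem 1).
- **Complexity of Grassmannian codebooks.** Every sufficiently incoherent codebook of $B$ bits needs LPs and SDPs of size $2^{\Omega(B)}$, even for approximating the best correlation (Theorem 2). Evenly spread codebooks need exponential size at every rate (Theorem 3).
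- **Near-optimality of the block architecture.** The architecture of [3] contains incoherent subcodes as large as those of any efficiently searchable codebook, up to a factor $O(\ell^2)$ in the exponent (Corollary 1 and Proposition 2).

*Organization:* Section II defines the model, and Section III gives the packing bound. Section IV applies it to Grassmannian codebooks, and Section V examines its tightness. Section VI states what remains open. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

A device holds a gradient $g\in\mathbb R^d$ and a finite codebook $\mathcal C$ of unit vectors. It sends a quantized norm and the index of a codeword that maximizes $\langle g,c\rangle$. A codebook of lines contains both signs of each line.

For $K\subset\mathbb R^d$, define the support function and the Gaussian width by
$$h_K(x)=\sup_{y\in K}\langle x,y\rangle,\qquad w(K)=\mathbb E\,h_K(g),\quad g\sim\mathcal N(0,I_d).$$
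For isotropic gradients, as assumed in [3], the mean squared error of the quantized direction is $2-2w(\mathcal C)/\mathbb E\|g\|$. The usual bound on Gaussian maxima gives
$$w(\mathcal C)^2\le 2\ln|\mathcal C|.\tag{1}$$

The *coherence* of a set of unit vectors is the largest value of $|\langle c,c'\rangle|$ over distinct members. An *optimal line packing* minimizes the coherence for a given number of lines.

**Definition 1.** A convex set $K\subset\mathbb R^d$ has a *formulation of size $m$* if
$$K=\{\pi(U):U\in\mathcal A,\ U\succeq0\},$$
where $\mathcal A$ is an affine space of real symmetric $m\times m$ matrices and $\pi$ is linear.

An LP in standard form with $m$ nonnegative variables is the diagonal case. The coefficients may be arbitrary real numbers and may depend on the codebook in any way. The gradient enters only through the objective.

**Proposition 1** (Hierarchical Codebooks). *Suppose that $\mathcal C$ is built from single vectors by $s\ge1$ operations. Each operation forms the union or the Minkowski sum of two available sets, and intermediate sets may be reused. Then $\operatorname{conv}\mathcal C$ has an LP formulation of size $2s$.*

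*Proof:* We use the flow construction of [5]. Assign a nonnegative variable to each input of each operation. The *demand* of a set is the sum of the variables of the inputs that it feeds, plus one if it is $\mathcal C$. For a sum, require each of the two input variables to equal the demand. For a union, require them to add up to the demand. Let $\pi$ be the sum of the initial vectors weighted by their demands.

Counting how often each input is used in a derivation of a codeword gives a feasible point that maps to that codeword. Conversely, at every operation, the demand times the support function of the result is at least the weighted sum of the support functions of the inputs. Adding these inequalities and cancelling gives $\langle x,y\rangle\le h_{\mathcal C}(x)$ for all $x$ and all $y$ in the image. ∎

This covers product, trellis and multilevel codebooks. The codebook of [3] consists of the vectors $(\eta_1s_1,\dots,\eta_Ms_M)$, with $\eta$ in a hinge codebook of $B_h$ bits and each $s_i$ in a block codebook of $B_s$ bits. It has a direct formulation of size $2^{B_h}+M2^{B_s}$, with nonnegative variables $t_\eta$ and $p_{i,s}$:
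$$\sum_\eta t_\eta=1,\qquad \sum_s p_{i,s}=\sum_\eta t_\eta\eta_i,\qquad y_i=\sum_s p_{i,s}\,s.\tag{2}$$

The problem is to determine how many incoherent codewords a set with a small formulation can contain.

## III. A Packing Bound for Convex Formulations

We will build a signed combination of codewords that correlates very strongly with a random input. We will then show that a small formulation must accept this combination after a slight correction. The second step rests on two lemmas.

**Lemma 1** (One-Bit Factorization). *Let $1<p\le2$, $z\ge1$ and $\rho>0$ satisfy $z^2\rho^2\le(p-1)/80$. Let $\Lambda_\pm=H\pm\Delta$ be positive semidefinite $k\times k$ matrices. There is a $2k\times2k$ matrix $\Gamma\succeq0$ such that*
$$H+\rho u\Delta=\begin{bmatrix}I\\ uI/z\end{bmatrix}^T\Gamma\begin{bmatrix}I\\ uI/z\end{bmatrix}\quad(u=\pm1),\qquad \operatorname{tr}\Gamma^p\le\frac{\operatorname{tr}\Lambda_+^p+\operatorname{tr}\Lambda_-^p}{2}.$$

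*Proof:* See Appendix A. ∎

Write a matrix-valued function on $\{\pm1\}^n$ as $F(u)=\sum_{S\subset[n]}\widehat F(S)u^S$, where $u^S=\prod_{i\in S}u_i$. The noise operator $T_\rho$ multiplies $\widehat F(S)$ by $\rho^{|S|}$. Each value of $T_\rho F$ is an average of values of $F$. Put $\|F\|_q=(\mathbb E\|F(u)\|_{\mathrm F}^q)^{1/q}$ for uniform $u$. For $0<\mu\le1/2$, fix
$$\ell=\ln(e/\mu),\qquad \rho^2=\frac1{5120\,\ell}.\tag{3}$$

**Lemma 2** (Smoothing). *Let $\Lambda$ be a function on $\{\pm1\}^n$ whose values are positive semidefinite matrices of a fixed order at most $m$ and of trace at most one. For every integer $D\ge\mu n$, there is a polynomial $P$ of degree at most $2D$, with positive semidefinite values, such that*
$$\|T_\rho\Lambda-P\|_2\le3m\,e^{-D}.$$

*Proof:* See Appendix B. ∎

The error decays exponentially in the degree, and this is what produces exponential lower bounds. The main result follows.

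**Theorem 1** (Packing Bound). *There is an absolute constant $C_0$ with the following property. Let $0<\mu\le1/2$. If $K$ has a formulation of size $m$ and contains $N$ unit vectors of coherence at most $\mu$, then*
$$\ln N\le C_0\big(\mu\,\ell^2\,w(K)^2+\ell\ln 2m\big).\tag{4}$$

*Proof:* See Appendix C. ∎

**Remark 1** (Geometric Meaning). The convex hull of $N$ incoherent unit vectors has width of order $\sqrt{\ln N}$. By (4), any convex set that contains them and has a small formulation is wider by a factor of at least order $1/(\ell\sqrt\mu)$. The ambient dimension plays no role.

## IV. Complexity Analysis of Grassmannian Codebooks

### A. Line Packings

**Theorem 2** (Complexity of Packings). *There are absolute constants $\mu_0,c_0,R_0>0$ such that the following statements hold. Let $\mathcal C$ be the codebook of $N\ge2$ lines in $\mathbb R^d$ with coherence at most $\mu\in(0,1/2]$.*

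1. *If $\mu\le\mu_0$, every formulation of $\operatorname{conv}\mathcal C$ has size at least $N^{c_0}/2$.*
2. *Every convex $K\supset\mathcal C$ with a formulation of size at most $N^{1/(2C_0\ell)}/2$ satisfies*
$$w(K)\ge\frac{w(\mathcal C)}{\ell\sqrt{8C_0\mu}}.$$
3. *If $2\le B\le R_0d$, statement 1 applies to every optimal packing of $2^{B-1}$ lines in $\mathbb R^d$.*

*Proof:* By (1), $w(\mathcal C)^2\le2\ln2N\le4\ln N$. Choose $\mu_0\le1/2$ so that $8C_0\mu_0\ell_0^2\le1$, where $\ell_0=\ln(e/\mu_0)$. Then (4), applied with $\mu_0$, gives $\ln N\le2C_0\ell_0\ln2m$. This is statement 1.

Under the size bound of statement 2, (4) gives $\ln N\le2C_0\mu\ell^2w(K)^2$. Combining this with $w(\mathcal C)^2\le4\ln N$ proves the claim.

For statement 3, the set $\{v:|\langle v,c\rangle|>\mu_0\}$ has normalized spherical measure at most $2e^{-\mu_0^2d/2}$ [19]. Greedy selection therefore finds $2^{B-1}$ lines of coherence at most $\mu_0$ whenever $2^Be^{-\mu_0^2d/2}\le1$. An optimal packing does at least as well. Take $R_0=\mu_0^2/(2\ln2)$. ∎

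Listing all the codewords gives an LP of size $2N$. Thus, for incoherent codebooks, no LP or SDP improves on exhaustive search by more than a constant factor in the exponent. By Proposition 1, the same is true of every hierarchical construction. Statement 2 shows that relaxation does not help either. For any fixed approximation factor, size $N^{\Omega(1)}$ is still required once the coherence is small enough.

### B. Codebooks of Arbitrary Rate

High-rate codebooks cannot have small coherence. For an evenly spread codebook, however, Theorem 1 can be applied to the codewords that compete for a single input.

**Theorem 3** (Evenly Spread Codebooks). *For every $R>0$ there is $\gamma>0$ such that the following holds for all large $d$. Let $\mathcal C$ consist of $N=\lceil2^{Rd}\rceil$ unit vectors in $\mathbb R^d$. Suppose that every spherical cap of normalized measure at most $1/N$ contains at most $e^{\gamma d}$ codewords. Then every formulation of $\operatorname{conv}\mathcal C$ has size at least $e^{\gamma d}$.*

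*Proof:* See Appendix D. ∎

A cap of measure $1/N$ contains one codeword on average. So at any fixed rate, a codebook with a subexponential formulation must place exponentially many codewords in some such cap.

## V. Near-Optimality of the Block Architecture

Substituting (1) into (4) gives an analogue of the Singleton bound.

**Corollary 1.** *If $\operatorname{conv}\mathcal C$ has a formulation of size $m$, then every subset of $\mathcal C$ with coherence at most $\mu\in(0,1/2]$ has at most*
$$(2m)^{C_0\ell}\,|\mathcal C|^{\,2C_0\mu\ell^2}$$
*elements.*

The next result shows that the exponent cannot be smaller than $\mu$.

**Proposition 2** (Tightness). *Let $q$ be a prime power. In the architecture of [3], take $M=q$ blocks of length $q$, the block codebook $\{\pm e_1,\dots,\pm e_q\}$, and the constant hinge vector. The convex hull of the resulting codebook $\mathcal C$ has a formulation of size $2q^2+1$. For fixed $\mu\in(0,1/2]$ and $q\to\infty$, $\mathcal C$ contains $|\mathcal C|^{(1-o(1))\mu}$ vectors of coherence at most $\mu$, and*
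$$w(\mathcal C)^2=(2-o(1))\ln|\mathcal C|.$$

*Proof:* We have $|\mathcal C|=(2q)^q$, and (2) gives the formulation. Index both the blocks and their coordinates by $\mathbb F_q$. To each polynomial $f$ of degree at most $\lfloor\mu q\rfloor$, assign the codeword whose $i$-th block is $e_{f(i)}/\sqrt q$. Distinct polynomials agree at no more than $\mu q$ points. This Reed–Solomon subcode therefore has coherence at most $\mu$, and it has at least $q^{\mu q}$ elements. Finally,
$$w(\mathcal C)=\sqrt q\;\mathbb E\max_{j\le q}|g_j|=(1+o(1))\sqrt{2q\ln q}.\qquad∎$$

Hence the first term of (4) is sharp up to a factor $O(\ell^2)$, already for LPs. The second term is sharp up to a factor $O(\ell)$, as shown by the simplex spanned by $m$ orthonormal vectors.

**Remark 2** (Packing versus Distortion). The codebook of Proposition 2 attains (1) asymptotically and has a formulation of size $2d+1$. For large $q$, an optimal line packing with the same dimension and the same number of bits needs exponential size. At low resolution, near-optimal average correlation is therefore inexpensive, while a large minimum angle is not.

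## VI. Concluding Remarks

The block architecture of [3] gives up the packing property in exchange for fast search. We have shown that every linear or semidefinite formulation must make this exchange, and that equal blocks are nearly extremal for it.

The results have three limits. First, our constants $\mu_0$ and $R_0$ are very small. We have not proved an exponential bound for every fixed coherence below one, nor for optimal packings at the half bit per coefficient simulated in [3]. Second, the hypotheses concern angles or cap occupancy, and we obtain no lower bound from small average distortion alone. Third, the bounds apply to the formulations of Definition 1. They do not exclude other algorithms, such as algebraic decoders or heuristics that return a good codeword without certifying it.

## Appendix

We use three standard facts from matrix analysis [20]. The map $X\mapsto X^a$ on positive definite matrices is operator increasing for $a\in[0,1]$ and operator decreasing for $a\in[-1,0]$. Derivatives of matrix functions are given by divided differences in an eigenbasis. The trace of a convex function of a symmetric matrix is convex. We also use Ando's inequality [21]: for $X,Y\succeq0$, $0<a\le1$ and every unitarily invariant norm,
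$$\|(X+Y)^a-X^a\|\le\|Y^a\|.\tag{5}$$

### A. Proof of Lemma 1

Let $H_s=H+s\Delta$. Define symmetric matrices $A_0,A_1$ by $A_0\pm A_1=H_{\pm\rho}^{1/2}$, and put
$$\Gamma=[A_0\ \ zA_1]^T[A_0\ \ zA_1].$$
The required identity is then $(A_0+uA_1)^2=H_{u\rho}$. The nonzero eigenvalues of $\Gamma$ are those of $A_0^2+z^2A_1^2$, and $A_0^2+A_1^2=H$. It therefore suffices to prove
$$\operatorname{tr}(H+z^2A_1^2)^p\le\tfrac12\big(\operatorname{tr}\Lambda_+^p+\operatorname{tr}\Lambda_-^p\big).\tag{6}$$
By continuity we may assume $\Lambda_\pm\succ0$. The hypothesis implies $\rho\le1/2$.

For $X\succ0$ with eigenvalues $x_i$, write $\Delta$ in an eigenbasis of $X$ and set
$$Q(X)=\sum_{i,j}(x_i+x_j)^{p-2}\Delta_{ij}^2.$$
This is a quadratic form of $(X\otimes I+I\otimes X)^{p-2}$, so it is nonincreasing in $X$. Let $Q=Q(H)$. Since $(1-|s|)H\preceq H_s\preceq2H$ for $|s|\le1$,
$$Q(H_s)\ge Q/2\quad(|s|\le1),\qquad Q(H_s)\le2Q\quad(|s|\le1/2).$$
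From now on, $x_i$ are the eigenvalues of $H_s$, and matrix entries refer to its eigenbasis.

*1) Lower bound on the right side of (6).* By the mean value theorem,
$$\frac{d^2}{ds^2}\operatorname{tr}H_s^p=p\sum_{i,j}\frac{x_i^{p-1}-x_j^{p-1}}{x_i-x_j}\Delta_{ij}^2\ge(p-1)Q(H_s)\ge\frac{(p-1)Q}{2},$$
where the quotient is a derivative if $x_i=x_j$. Hence
$$\tfrac12\big(\operatorname{tr}\Lambda_+^p+\operatorname{tr}\Lambda_-^p\big)\ge\operatorname{tr}H^p+\frac{(p-1)Q}4.\tag{7}$$

*2) Two estimates for $A_1$.* Let $X_s=\frac d{ds}H_s^{1/2}$. Then $A_1$ is $\rho$ times the average of $X_s$ over $|s|\le\rho$. For such $s$, the formula $(X_s)_{ij}=\Delta_{ij}/(\sqrt{x_i}+\sqrt{x_j})$ gives
$$\sum_{i,j}\max(x_i,x_j)^{p-1}(X_s)_{ij}^2\le Q(H_s)\le2Q.\tag{8}$$
As $H\preceq2H_s$, we have $H^{p-1}\preceq2H_s^{p-1}$. Thus $\operatorname{tr}(H^{p-1}X_s^2)\le4Q$, and by convexity
$$\operatorname{tr}(H^{p-1}A_1^2)\le4\rho^2Q.\tag{9}$$

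Next, $\pm\Delta\preceq2H_s$, so $(1-2t)H_s\preceq H_{s+t}\preceq(1+2t)H_s$ for small $t>0$. Taking square roots and differentiating gives $\pm X_s\preceq H_s^{1/2}$.

For $t>0$, let $\Pi_t$ project onto the eigenvectors of $H_s$ with $x_i\le t^2$. Then $\Pi_tX_s\Pi_t$ has operator norm at most $t$. Let $\xi_k$ be the eigenvalues of $X_s$. Comparing diagonal entries in an eigenbasis of $X_s$ shows that
$$\sum_k(|\xi_k|-t)_+^2\le\|X_s-\Pi_tX_s\Pi_t\|_{\mathrm F}^2=\sum_{\max(x_i,x_j)>t^2}(X_s)_{ij}^2.$$
Integrate against $\alpha t^{\alpha-1}dt$, with $\alpha=2p-2\in(0,2]$. The left side becomes $\frac2{(\alpha+1)(\alpha+2)}\operatorname{tr}|X_s|^{2p}$, and the right side becomes the sum in (8). Hence $\operatorname{tr}|X_s|^{2p}\le12Q$, and by convexity
$$\operatorname{tr}|A_1|^{2p}\le12\rho^{2p}Q.\tag{10}$$

*3) Upper bound on the left side of (6).* For $Y\succeq0$, Hölder's inequality and (5) in the Schatten norm of order $p/(p-1)$ give
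$$\operatorname{tr}(H+Y)^p-\operatorname{tr}H^p-p\operatorname{tr}(H^{p-1}Y)=p\int_0^1\operatorname{tr}\big[\big((H+tY)^{p-1}-H^{p-1}\big)Y\big]dt\le\operatorname{tr}Y^p.$$
Take $Y=z^2A_1^2$ and use (9) and (10):
$$\operatorname{tr}(H+z^2A_1^2)^p-\operatorname{tr}H^p\le8z^2\rho^2Q+12(z^2\rho^2)^pQ\le20z^2\rho^2Q\le\frac{(p-1)Q}4.$$
Together with (7), this proves (6). ∎

### B. Proof of Lemma 2

Take $p=1+1/\ell$ and $z=8$. By (3), Lemma 1 applies. Let $V_n(u)$ be the block column with blocks $z^{-|S|}u^SI$, for $S\subset[n]$.

*1) Factorization.* We claim that every positive semidefinite function $\Lambda$ on $\{\pm1\}^n$, of any matrix order, admits a matrix $G\succeq0$ with
$$T_\rho\Lambda(u)=V_n(u)^TGV_n(u),\qquad\operatorname{tr}G^p\le\mathbb E\operatorname{tr}\Lambda^p.\tag{11}$$
For $n=0$, take $G=\Lambda$. For $n\ge1$, apply Lemma 1 to the pair $\Lambda(u',\pm1)$ for each $u'\in\{\pm1\}^{n-1}$. This gives a positive semidefinite function $\Gamma(u')$ of twice the order, with $\mathbb E\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}\Lambda^p$. Noise in the first $n-1$ variables acts linearly, so
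$$T_\rho\Lambda(u',u_n)=V_1(u_n)^T\,(T_\rho\Gamma)(u')\,V_1(u_n).$$
The induction hypothesis for $\Gamma$ now gives (11).

*2) Truncation.* For the function in the lemma, $\operatorname{tr}G^p\le1$. Write $G=J^TJ$, where $J$ has block columns $J_S$, and let
$$A(u)=\sum_Sz^{-|S|}u^SJ_S.$$
Then $A^TA=T_\rho\Lambda$, so $A(u)$ has operator norm at most one.

The sum $\sum_{|S|=r}\|J_S\|_{\mathrm F}^2$ is the trace of a principal submatrix of $G$ of order at most $m\binom nr$. For $\mu n\le r\le n$, Hölder's inequality therefore gives
$$\sum_{|S|=r}\|J_S\|_{\mathrm F}^2\le\Big(m\binom nr\Big)^{1-1/p}\le m\Big(\frac{en}r\Big)^{r/\ell}\le me^r.$$
Let $E$ be the part of $A$ of degree greater than $D$. Bonami's inequality [22] states that $\|f\|_4^2\le\sum_S3^{|S|}\widehat f(S)^2$ for scalar $f$. Applying it to each entry and using the triangle inequality in $L^2$, we obtain
$$\|E\|_4^2\le m\sum_{r>D}(3e/64)^r\le m\sum_{r>D}e^{-2r}\le me^{-2D}.$$
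Put $P=(A-E)^T(A-E)$. Then $T_\rho\Lambda-P=A^TE+E^TA-E^TE$, and so
$$\|T_\rho\Lambda-P\|_2\le2\|E\|_2+\|E\|_4^2\le3me^{-D}.\qquad∎$$

### C. Proof of Theorem 1

*1) Reductions.* The span of $K$ has dimension at most $m^2$, so we may assume $d\le m^2$. Append to $U$ the diagonal block
$$\begin{bmatrix}1&\pi(U)^T\\ \pi(U)&I_d\end{bmatrix}.$$
This intersects $K$ with the unit ball. It keeps the $N$ vectors, does not increase the width, and raises the size to at most $3m^2$, which affects only $C_0$. We may thus assume that $K$ lies in the unit ball and that a fixed diagonal entry equals one throughout $\mathcal A$.

Write $h=h_K$ and $w=w(K)$, assume $N\ge2$, and set
$$n=\lceil36w^2/\rho^2\rceil,\qquad D=\lceil\mu n+2\ln m+5\rceil.$$
By (3), it suffices to show that $\ln N=O(D\ell)$. The $N$ vectors are at mutual distance at least one, so Sudakov's inequality [23] gives $\ln N=O(w^2)$. We are therefore done unless
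$$D\le w^2\quad\text{and}\quad N\ge e^{2D\ell}.\tag{12}$$
We assume (12) and derive a contradiction. Note that
$$\sum_{r\le2D}\binom nr\le\mu^{-2D}(1+\mu)^n\le e^{2D\ell}\le N.\tag{13}$$

*2) Normalization.* For each of the $N$ vectors $c$, choose $U_c\in\mathcal A$ with $U_c\succeq0$ and $\pi(U_c)=c$. Let $\mathcal V$ be the sum of their ranges. As in optimal design [24], let $U_*$ maximize the determinant on $\mathcal V$ over the convex hull of the $U_c$. It is invertible on $\mathcal V$, because the average of the $U_c$ is. Put $c_*=\pi(U_*)\in K$, and define on $\mathcal V$
$$W_c=U_*^{-1/2}U_cU_*^{-1/2}.$$
The derivative of $\ln\det$ at $U_*$ toward $U_c$ is nonpositive, so $\operatorname{tr}W_c\le m$. Hence $0\le\operatorname{tr}(W_cW_{c'})\le m^2$.

Suppose that real numbers $\alpha_c$ and $\nu$ satisfy $\sum_c\alpha_cW_c+\nu I\succeq0$, and let $\sigma=\sum_c\alpha_c+\nu$. Then
$$\sigma\ge0,\qquad\Big\langle x,\sum_c\alpha_cc+\nu c_*\Big\rangle\le\sigma h(x)\quad\text{for all }x.\tag{14}$$
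Indeed, $U=\sum_c\alpha_cU_c+\nu U_*$ is positive semidefinite and has $\sigma$ as a diagonal entry. For $t>0$, the matrix $(U+tU_*)/(\sigma+t)$ is positive semidefinite and belongs to $\mathcal A$, so its image lies in $K$. Letting $t\to0$ gives (14).

*3) Signed weights.* Let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $u$ be uniform on $\{\pm1\}^n$ and independent of them. Define
$$x=\sum_iu_ia_i,\qquad b_i(c)=\operatorname{sign}\langle a_i,c\rangle,\qquad\psi_c=\sum_{|S|\le2D}\rho^{|S|}u^Sb(c)^S.$$
Then $x\sim\mathcal N(0,nI_d)$. With $\mathbb E_c$ denoting the average over the $N$ vectors, put
$$Z=\mathbb E_c\psi_c,\qquad y=\mathbb E_c\psi_c\,c,\qquad W=\mathbb E_c\psi_cW_c,\qquad\nu=\max\{0,-\lambda_{\min}(W)\}.$$
Averaging first over $u$ gives
$$\mathbb EZ=1,\qquad\mathbb E\langle x,y\rangle=\rho\sum_i\mathbb E\,\mathbb E_c|\langle a_i,c\rangle|=\rho n\sqrt{2/\pi}.\tag{15}$$

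Consider
$$\Xi=\sum_{|S|\le2D}\big\|\mathbb E_c\,b(c)^SW_c\big\|_{\mathrm F}^2=\mathbb E_{c,c'}\Big[\operatorname{tr}(W_cW_{c'})\sum_{|S|\le2D}b(c)^Sb(c')^S\Big].$$
For $c\ne c'$, the mean of $b_i(c)b_i(c')$ is $\frac2\pi\arcsin\langle c,c'\rangle$, which has absolute value at most $\mu$. The inner sum then has mean at most $(1+\mu)^n$. The pairs with $c=c'$ have total weight $1/N$, and their inner sum is at most $N$ by (13). Thus
$$\mathbb E\,\Xi\le2m^2e^{\mu n}=:\Theta^2.$$
By Parseval's identity, $\mathbb E\nu^2\le\mathbb E\|W\|_{\mathrm F}^2\le\Theta^2$. The same calculation with $W_c$ replaced by $1$ gives $\mathbb EZ^2\le\Theta^2$. The choice of $D$ ensures that
$$m\Theta e^{-D}\le\sqrt2\,e^{-5}.\tag{16}$$

*4) The negative part is small.* Fix $a_1,\dots,a_n$. If $\nu>0$, let $\Lambda(u)$ be the projector onto a unit eigenvector of $W$ with eigenvalue $-\nu$. Otherwise let $\Lambda(u)=0$. With a superscript denoting truncation of the degree,
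$$\mathbb E_u\nu=-\mathbb E_u\operatorname{tr}(\Lambda W)=-\mathbb E_c\operatorname{tr}\big[W_c\,(T_\rho\Lambda)^{\le2D}(b(c))\big].$$
Take $P$ from Lemma 2, and let
$$F=P-(T_\rho\Lambda)^{\le2D}=(P-T_\rho\Lambda)^{\le2D}.$$
Then $\|F\|_2\le3me^{-D}$. Since $\operatorname{tr}[W_cP(b(c))]\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_u\nu\le\mathbb E_c\operatorname{tr}[W_cF(b(c))]=\sum_{|S|\le2D}\operatorname{tr}\big[\widehat F(S)\,\mathbb E_c\,b(c)^SW_c\big]\le3me^{-D}\sqrt\Xi.$$
Averaging over the $a_i$ and using (16), we obtain $\mathbb E\nu\le0.03$.

*5) Contradiction.* Since $W+\nu I\succeq0$, (14) gives $Z+\nu\ge0$ and
$$\langle x,y\rangle\le(Z+\nu)h(x)+\nu h(-x).\tag{17}$$
The function $h$ is 1-Lipschitz, so Gaussian concentration [23] gives $\Pr\{h(g)\ge w+t\}\le e^{-t^2/2}$. Let $\tau=\sqrt n\,(w+2\sqrt D)$, which is at most $3w\sqrt n$ by (12). Integrating the tail yields
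$$\mathbb E\big(h(\pm x)-\tau\big)_+^2\le2ne^{-2D}.$$
In (17), bound $h$ by $\tau+(h-\tau)_+$ and take expectations. By (15), (16) and the Cauchy–Schwarz inequality,
$$\rho n\sqrt{2/\pi}\le\tau(1+2\,\mathbb E\nu)+3\Theta\sqrt{2n}\,e^{-D}\le(3.18\,w+0.05)\sqrt n.$$
As $w^2\ge D\ge5$, the right side is less than $4w\sqrt n$. As $\rho\sqrt n\ge6w$, the left side exceeds $4.7w\sqrt n$. This contradiction proves the theorem. ∎

### D. Proof of Theorem 3

Let $I(t)=-\frac12\ln(1-t^2)$. Define $t_0\in(0,1)$ by $I(t_0)=R\ln2$, and put $\beta=I'(t_0)$ and $s_0=\sqrt{1-t_0^2}$. Fix a small $\delta>0$, let $\gamma\le\beta\delta/4$, and take $d$ large. Implied constants depend only on $R$.

For a uniform unit vector $v$, the density of $\langle v,c\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$. A cap with fixed threshold $t\in[0,1)$ therefore has measure $e^{-dI(t)+o(d)}$. In particular, each cap with threshold $t_0+\delta$ contains at most $e^{\gamma d}$ codewords.

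*1) Choice of an input.* Put
$$\mathcal T(v)=\{c\in\mathcal C:\langle v,c\rangle\ge t_0-\delta\},\qquad\Phi(v)=\sum_{c\in\mathcal C}e^{\beta d(\langle v,c\rangle-t_0)}.$$
The cap estimate gives $\mathbb E|\mathcal T(v)|\ge2e^{\beta\delta d/2}$. The convexity of $I$ gives $\mathbb E\Phi(v)\le e^{o(d)}$.

We also have $|\mathcal T(v)|\le e^{O(\delta)d}$ for every $v$. To see this, let $v'=\sqrt{1-\delta}\,v+\sqrt\delta\,\zeta$, where $\zeta$ is a uniform unit vector in $v^\perp$. For $c\in\mathcal T(v)$, consider the event $\langle v',c\rangle\ge t_0+\delta$. If $\langle v,c\rangle\ge t_0+2\delta$, it follows from $\langle\zeta,c\rangle\ge0$. Otherwise it follows from $\langle\zeta,c\rangle\ge3\sqrt\delta$. In both cases it has probability at least $e^{-O(\delta)d}$. At most $e^{\gamma d}$ of these events can occur together, which proves the bound.

It follows that $|\mathcal T(v)|\ge e^{\beta\delta d/2}$ with probability at least $e^{-O(\delta)d}$. By Markov's inequality, we can fix $v$ such that
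$$|\mathcal T(v)|\ge e^{\beta\delta d/2},\qquad\Phi(v)\le e^{O(\delta)d}.\tag{18}$$
The second inequality implies that $\langle v,c\rangle=t_0+O(\delta)$ for all $c\in\mathcal T(v)$.

*2) An incoherent subset.* Let $\Pi$ project onto $v^\perp$, and put $\hat c=\Pi c/\|\Pi c\|$. Suppose that $c,c'\in\mathcal T(v)$ and $\pm\langle\hat c,\hat c'\rangle>\kappa\sqrt\delta$. Then the correlation of $c'$ with the unit vector along $t_0v\pm\kappa\sqrt\delta\,s_0\hat c$ is at least
$$\sqrt{t_0^2+\kappa^2\delta s_0^2}-O(\delta).$$
This is at least $t_0+\delta$ for a large constant $\kappa=\kappa(R)$ and small $\delta$. Each $c$ therefore has at most $2e^{\gamma d}$ such partners, including itself. Greedy selection gives $\mathcal T'\subset\mathcal T(v)$ with $|\mathcal T'|\ge\frac12e^{\beta\delta d/4}$, whose vectors $\hat c$ have coherence at most $\kappa\sqrt\delta$.

*3) A convex set of small width.* Suppose that $\operatorname{conv}\mathcal C$ has a formulation of size $m$, and let
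$$K_0=\{y\in\operatorname{conv}\mathcal C:\langle v,y\rangle\ge t_0-\delta\}.$$
For $\lambda>0$,
$$\lambda h_{K_0}(g)\le\max_{c\in\mathcal C}\big[\lambda\langle g,c\rangle+\beta d(\langle v,c\rangle-t_0+\delta)\big].$$
Bound the maximum by the logarithm of the sum of exponentials. Jensen's inequality and (18) give $\lambda w(K_0)\le\lambda^2/2+O(\delta d)$. Hence $w(K_0)^2=O(\delta d)$.

Let $s=\max_{c\in\mathcal T'}\|\Pi c\|$ and $K=s^{-1}\Pi K_0+[0,1]v$. This set has a formulation of size $m+3$, and $w(K)^2=O(\delta d+1)$. For each $c\in\mathcal T'$, it contains a unit vector $s^{-1}\Pi c+\lambda_cv$ with $\lambda_c^2=O(\delta)$. These vectors have coherence at most $2\kappa\sqrt\delta$. Theorem 1 now gives
$$\frac{\beta\delta d}4-\ln2\le O\Big(\sqrt\delta\,\ln^2\frac1\delta\Big)(\delta d+1)+O\Big(\ln\frac1\delta\Big)\ln(2m+6).$$
For a sufficiently small fixed $\delta$, this yields $\ln m\ge\gamma_1d$ with $\gamma_1=\gamma_1(R)>0$. Take $\gamma=\min\{\gamma_1,\beta\delta/4\}$. ∎

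## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NIPS*, 2017.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] Y. Du, S. Yang, and K. Huang, "High-dimensional stochastic gradient quantization for communication-efficient edge learning," arXiv:1910.03865, 2019.

[4] D. J. Love, R. W. Heath, Jr., and T. Strohmer, "Grassmannian beamforming for multiple-input multiple-output wireless systems," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, 1990.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

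[7] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[8] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," in *Proc. AISTATS*, 2021.

[9] A. Lafourcade and A. Vardy, "Asymptotically good codes have infinite trellis complexity," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[10] N. Kashyap, "A decomposition theory for binary linear codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, vol. 142, 2013.

[12] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

[13] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, 2015.

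[14] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[15] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, 2019.

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[18] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *Proc. FOCS*, 2008.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

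[20] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[21] T. Ando, "Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$," *Math. Z.*, vol. 197, 1988.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.
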